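# On exact rates of convergence in uncertainty propagation with unobserved inputs from an analytic parametric model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article we estimate the distribution of an output $Y=m(X)$ of a technical system from a sample of an output $Z=m_{obs}(X)$, without observing the input $X$. The input distribution lies in a regular exponential family, or a similar analytic model, with $k$ parameters in a compact, connected, semialgebraic set. The known functions $m$ and $m_{obs}$ need only be measurable, and the parameter need not be identifiable.

Unless the distribution of $Y$ is the same for all parameters, the minimax $L_1$ risk is of exact order $n^{-\kappa/2}$ for a rational $\kappa\in[0,1]$. We have $\kappa>0$ if and only if the distribution of $Z$ determines that of $Y$, and $\kappa=1$ if $Y=Z$. One input estimate, computed from $2k+1$ sample averages and $n$ simulation runs, attains this rate for every $m$. So does maximum likelihood.

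The constants necessarily depend on the simulation model. For $Y=Z$ and normal inputs of dimension $d\ge2$ with unknown mean and covariance, the worst case over all models is of exact order $d\sqrt{(\log\log n)/n}$ as $n\to\infty$.

## 1 Introduction

We study how the uncertainty in a technical system can be quantified when its inputs cannot be measured. Let $X$ be the $\mathbb R^d$-valued input, and let $Y=m(X)$ be the quantity of interest, where $m$ is a known simulation model. We look for an estimate of the density of $Y$ with small $L_1$ error, since this error controls the probabilities of all events at once. The density of $X$ is an unknown member of a family $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^k$.

Kersting and Kohler (2020) estimate the input density from a sample of $X$ and propagate the estimate through a surrogate of $m$. For normal inputs and a perfect, smooth simulation model they obtain the rate $n^{-1/2}$. The sample of $X$ is essential for their argument. In their application, four stiffnesses and a membrane height had to be measured for every system that was built.

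Often only a response of the system can be measured. We therefore assume that the data are independent copies $Z_1,\dots,Z_n$ of an $\mathbb R^s$-valued random variable $Z$, for which a simulation model $m_{obs}$ is available. There are two data models:

(i) The model is perfect, i.e., $Z=m_{obs}(X)$.

(ii) The model is imperfect, and for some $\alpha_n\in[0,1]$ we only know that
$$
\mathbf E\min\{1,\|Z-m_{obs}(X)\|\}\le\alpha_n. \tag{1}
$$

If $m_{obs}$ is the identity, the inputs are observed. If $m_{obs}=m$, only the output of interest is observed. In general one experiment is used to predict another. Measurement errors with known distribution can be included as further components of $X$.

The difficulty is that $m_{obs}$ may destroy the regularity of the input model. Different parameters may give the same distribution of $Z$, and the Fisher information may degenerate to any order. For a complex computer program one can hardly check whether this happens.

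Our results require neither check. They assume a compact analytic input model, as specified in (A1)–(A3) below, and allow arbitrary measurable $m_{obs}$ and $m$.

* Theorem 1 shows that $2k+1$ expectations determine the $L_1$ and Hellinger distances between the possible distributions of $Z$ up to constant factors.
* Theorem 2 shows that the minimax risk is of exact order $(n^{-1/2}+\alpha_n)^\kappa$ with rational $\kappa$, provided the distribution of $Y$ depends on $\theta$. One input estimate attains this order for all $m$ and all $\alpha_n$. In particular, for a perfect model the rate $n^{-1/2}$ for the output density can be reached without observing any input.
* Theorem 3 shows that in the first data model maximum likelihood also attains the exact rate.
* Theorem 4 determines what input measurements are worth. For normal inputs with $d\ge2$, omitting them costs a factor of exact order $\log\log n$ in sample size, in the worst case over $m=m_{obs}$.

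### 1.1 Discussion of related results

Density estimates based on simulation and surrogate models were analyzed by Bott, Felber and Kohler (2015), Ditkowski, Fibich and Sagiv (2020) and Kohler and Krzyżak (2021). There the inputs are observed or their distribution is known. The classical theory of incompletely observed exponential families (Sundberg, 1974) and of simulated moments (McFadden, 1989) relies on identifiability and rank conditions.

Without such conditions, metric entropy gives the rate $\sqrt{(\log n)/n}$ for the distribution of the data (Yatracos, 1985). The same logarithm appears in bounds for maximum likelihood in mixtures, e.g., in Ho and Nguyen (2016). It can be removed if the Yatracos class has finite VC dimension (Devroye and Lugosi, 2001), which need not be the case for a general simulation model.

The closest earlier results concern singular models. Watanabe (2009) treats analytic log-likelihood ratios at a fixed true distribution. Gassiat and van Handel (2014) bound the local bracketing entropy of location mixtures, also around a fixed distribution. Uniform rates without logarithms were obtained by Heinrich and Kahn (2018) for mixing distributions. Doss, Wu, Yang and Zhou (2023) obtained them for normal location mixtures by comparing the Hellinger distance with moments, and unlike us they track the dimension in this comparison. Belkin and Sinha (2010) combine the Hilbert basis theorem with real algebraic geometry to obtain some polynomial rate for families with polynomial moments.

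We take the use of Noetherian rings from Watanabe and from Belkin and Sinha. To our knowledge, uniform and exact rates under an arbitrary observation mechanism are new.

The number $2k+1$ appears in the identifiability theorem of Sontag (2002) and in the bi-Lipschitz embeddings of Birbrair, Fernandes and Jelonek (2021). Our dimension count is of the same type. Shalizi (2021) proposed matching $2k+1$ random features in simulation-based inference, and the features we use are those of Chwialkowski et al. (2015). Theorem 2 shows that such a method is rate optimal in our setting.

Lemma 1 is a vector-valued form of Cartan's theorem on division with bounds (cf. Hörmander, 1990, Section 6.3). The use of a modulus of continuity follows Donoho and Liu (1991). A term $\log\log n$ is also known for the likelihood ratio in a two-component normal mixture with unbounded mean (Liu and Shao, 2004). In Theorem 4 the parameter set is compact.

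### 1.2 Notation

The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\beta$ denotes a multi-index. We identify distributions with their densities with respect to a dominating measure and write $\|\cdot\|_1$ for the total variation norm. Thus $Y$ and $Z$ need not have Lebesgue densities. If they do, $\|\cdot\|_1$ is the usual $L_1$ norm.

The Hellinger distance is given by $H(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$, and $\|p-p'\|_1\le2H(p,p')$. If $X$ has density $f_\theta$, then $p_\theta$ is the density of $m_{obs}(X)$ and $g_\theta$ is that of $m(X)$. Both functions may be vector-valued. We write $A\asymp B$ if $A/B$ lies between two positive constants. In the proofs, $c$ and $C$ are positive constants which may change from line to line.

### 1.3 Outline

Section 2 contains the comparison of distances. Section 3 gives the rates for fixed simulation models, and Section 4 treats the worst case over all models. Examples follow in Section 5 and proofs in Section 6.

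## 2 A general result

Let the $f_\theta$ be densities with respect to a $\sigma$-finite measure $\lambda$ on $\mathbb R^d$. All our assumptions concern the input model.

**(A1)** $\Theta\subseteq\mathbb R^k$ is compact. For each $\theta_0\in\Theta$ there are $r>0$ and $e_\beta\in L_1(\lambda)$ with $\sum_\beta r^{|\beta|}\|e_\beta\|_1<\infty$ and
$$
f_\theta=\sum_\beta e_\beta\cdot(\theta-\theta_0)^\beta\qquad(\theta\in\Theta,\ \|\theta-\theta_0\|_\infty\le r).
$$

**(A2)** All $f_\theta$ are positive $\lambda$-almost everywhere, and for each $\theta_0$ the expansion in (A1) can be chosen such that
$$
\sum_\beta r^{|\beta|}\,\|e_\beta/f_{\theta_0}\|_{L_4(f_{\theta_0}d\lambda)}<\infty,
\qquad
\sup_{\theta\in\Theta:\,\|\theta-\theta_0\|_\infty\le r}\int \frac{f_{\theta_0}^3}{f_\theta^2}\,d\lambda<\infty .
$$

**(A3)** $\Theta$ is connected and semialgebraic, i.e., a finite Boolean combination of sets defined by polynomial inequalities.

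All three assumptions hold for normal inputs if the mean ranges over a cube and the eigenvalues of the covariance matrix range over a compact subinterval of $(0,\infty)$; see Section 5.

Set $K(z)=\exp(-\|z\|^2/2)$ and $J=2k+1$. For points $t_1,\dots,t_J\in\mathbb R^s$ define
$$
a(\theta)=\Big(\mathbf E_\theta K\big(m_{obs}(X)-t_j\big)\Big)_{j=1,\dots,J}.
$$
Clearly $\|a(\theta)-a(\theta')\|\le\sqrt J\,\|p_\theta-p_{\theta'}\|_1$. Our first result is the converse.

**Theorem 1.** *Assume (A1) and let $m_{obs}:\mathbb R^d\to\mathbb R^s$ be measurable. For Lebesgue almost every $(t_1,\dots,t_J)$ there is a constant $c_1$ such that*
$$
\|p_\theta-p_{\theta'}\|_1\le c_1\cdot\|a(\theta)-a(\theta')\|\qquad(\theta,\theta'\in\Theta). \tag{2}
$$
*If (A2) holds as well, there is a constant $c_2$ such that*
$$
H(p_\theta,p_{\theta'})\le c_2\cdot\|p_\theta-p_{\theta'}\|_1\qquad(\theta,\theta'\in\Theta). \tag{3}
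$$

**Remark 1.** Points drawn independently from any Lebesgue density satisfy (2) with probability one. From now on we fix points satisfying (2). The constant $c_1$ depends on these points, and both constants depend on the input model and on $m_{obs}$. Our proof gives no numerical values for them.

## 3 Quantifying the uncertainty in the case of fixed simulation models

By (A1) there are finitely many expansions, with centers $\theta_l$, radii $r_l$ and coefficients $e_{l,\beta}$, such that the sets
$$
\Theta_l=\{\theta\in\Theta:\|\theta-\theta_l\|_\infty<r_l/2\}\qquad(l=1,\dots,B)
$$
cover $\Theta$. Choose a positive density $\bar f$ and $M\ge1$ with
$$
\sum_\beta r_l^{|\beta|}\,|e_{l,\beta}|\le M\cdot\bar f\qquad(l=1,\dots,B). \tag{4}
$$
These choices depend only on the input model.

We generate independent artificial inputs $\bar X_1,\dots,\bar X_n$ with density $\bar f$ and evaluate $m_{obs}$ once at each of them. Set
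$$
\hat a=\Big(\frac1n\sum_{i=1}^nK(Z_i-t_j)\Big)_{j},\qquad
\hat a_{sim}(\theta)=\Big(\frac1n\sum_{i=1}^n\frac{f_\theta(\bar X_i)}{\bar f(\bar X_i)}\,K\big(m_{obs}(\bar X_i)-t_j\big)\Big)_{j}.
$$
Up to normalization, $\hat a$ is a kernel density estimate with bandwidth one, evaluated at $J$ points. Define
$$
\hat\theta_n=\arg\min_{\theta\in\Theta}\|\hat a_{sim}(\theta)-\hat a\|. \tag{5}
$$
We estimate the density of $Y$ by $g_{\hat\theta_n}$. The benchmark is the minimax risk
$$
R_n(\alpha_n)=\inf_{\hat g}\ \sup\ \mathbf E\|\hat g-g_\theta\|_1 .
$$
The infimum is over all estimates based on $Z_1,\dots,Z_n$ and on complete knowledge of $m$ and $m_{obs}$. The supremum is over all $\theta\in\Theta$ and all distributions of $(X,Z)$ for which $X$ has density $f_\theta$ and (1) holds.

**Theorem 2.** *Assume (A1)–(A3). Let $m_{obs}$ and $m$ be measurable, and assume that $\theta\mapsto g_\theta$ is not constant. Then there are a rational number $\kappa\in[0,1]$ and constants $c_3,c_4>0$ such that for all $n\in\mathbb N$ and $\alpha_n\in[0,1]$*
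$$
c_3\cdot(n^{-1/2}+\alpha_n)^\kappa\ \le\ R_n(\alpha_n)\ \le\ \sup\mathbf E\|g_{\hat\theta_n}-g_\theta\|_1\ \le\ c_4\cdot(n^{-1/2}+\alpha_n)^\kappa .
$$
*The exponent is determined by*
$$
\max\{\|g_\theta-g_{\theta'}\|_1:\ \|p_\theta-p_{\theta'}\|_1\le\epsilon\}\asymp\epsilon^\kappa\qquad(0<\epsilon\le1). \tag{6}
$$
*It is positive if and only if $p_\theta=p_{\theta'}$ implies $g_\theta=g_{\theta'}$.*

**Remark 2.** The estimate (5) uses neither $m$ nor $\alpha_n$. So first estimating the input distribution and then propagating it is rate optimal for every later question about the system. The $n$ simulation runs are those needed to fit $\hat\theta_n$. Evaluating $g_{\hat\theta_n}$ numerically takes further runs, and (5) is in general not a convex problem.

If the output of interest is itself observed, (A1) suffices, and both the input model and the simulation model may be wrong.

**Corollary 1.** *Assume (A1) and let $m=m_{obs}$ be measurable. There is a constant $c_5$ such that for every distribution $g$ of the data and every $n$*
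$$
\mathbf E\|g_{\hat\theta_n}-g\|_1\le c_5\cdot\Big(\min_{\theta\in\Theta}\|g_\theta-g\|_1+n^{-1/2}\Big).
$$

Confidence statements do not require knowledge of any of the constants.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\gamma\in(0,1)$ and set*
$$
\epsilon_n=\alpha_n+\sqrt{\log(2J/\gamma)/(2n)},\qquad \mathcal C_n=\{\theta\in\Theta:\|a(\theta)-\hat a\|_\infty\le\epsilon_n\}.
$$
*For every $n$, the set $\mathcal C_n$ contains the true parameter with probability at least $1-\gamma$. The $L_1$ diameter of $\{g_\theta:\theta\in\mathcal C_n\}$ is at most $c_6\cdot\epsilon_n^\kappa$, where $c_6$ does not depend on $n$, $\alpha_n$ or $\gamma$.*

Next let $\tilde\theta_n$ maximize $\prod_{i=1}^np_\theta(Z_i)$ over $\Theta$. Here we use the version of $p_\theta$ which is continuous in $\theta$; see Section 6.1.

**Theorem 3.** *Assume (A1), let $m_{obs}$ be measurable and let $Z=m_{obs}(X)$.*

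**a)** *For a constant $c_7$ depending only on the input model and for all $n\ge16$,*
$$
\sup_{\theta\in\Theta}\mathbf E_\theta H(p_{\tilde\theta_n},p_\theta)\le c_7\cdot\sqrt{(\log\log n)/n}.
$$

**b)** *If (A2) holds, then for a constant $c_8$ which may also depend on $m_{obs}$ and for all $n$,*
$$
\sup_{\theta\in\Theta}\mathbf E_\theta H(p_{\tilde\theta_n},p_\theta)\le c_8\cdot n^{-1/2}.
$$
*Under the assumptions of Theorem 2, $g_{\tilde\theta_n}$ therefore attains the minimax rate $n^{-\kappa/2}$.*

## 4 Quantifying the uncertainty uniformly over all simulation models

In this section $m=m_{obs}$. If normal inputs are observed, their density can be estimated at the rate $n^{-1/2}$ (Kersting and Kohler, 2020, Lemma 1). Propagation does not increase $L_1$ distances, so the output density can then be estimated at this rate with a constant independent of $m$. Without input data this is impossible.

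**Theorem 4.** *There are absolute constants $c_9,c_{10}>0$ with the following properties.*

**a)** *Assume (A1). For every measurable $m$ there is an estimate $\hat g$ such that, for every distribution $g$ of the data and all $n\ge n_0$,*
$$
\mathbf E\|\hat g-g\|_1\le3\cdot\min_{\theta\in\Theta}\|g_\theta-g\|_1+c_9\cdot\sqrt{\frac{k\log\log n}{n}} .
$$
*Here $n_0$ depends only on the input model.*

**b)** *Let $d\ge2$ and let $X$ be normal with parameter $\theta=(\mu,\Sigma)$. Let $\Theta$ be a compact set of such parameters, with positive definite $\Sigma$, which has $(0,I_d)$ as an interior point. There are smooth functions $m_n:\mathbb R^d\to\mathbb R$ such that, in the first data model with $m=m_n$,*
$$
\inf_{\hat g}\ \sup_{\theta\in\Theta}\mathbf E_\theta\|\hat g-g_\theta\|_1\ge c_{10}\cdot d\cdot\sqrt{\frac{\log\log n}{n}}
$$
*for $n$ sufficiently large. Moreover, $m_n(x)-x^{(d)}$ and each of its derivatives tend to zero uniformly on $\mathbb R^d$.*

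**Remark 3.** The normal model has $k=d(d+3)/2$ parameters, so the two bounds agree up to an absolute factor. By the last assertion, smoothness bounds on the simulation model do not remove the term $\log\log n$. By Corollary 1, the term nevertheless disappears for each fixed model.

## 5 Application to examples

**Exponential families.** Suppose that, for each $\theta_0$, the function $\theta\mapsto f_\theta(x)/f_{\theta_0}(x)$ extends holomorphically to a complex polydisc around $\theta_0$ which does not depend on $x$. Suppose also that a function in $L_4(f_{\theta_0}d\lambda)$ bounds this extension, and bounds its reciprocal at the points of $\Theta$ in the polydisc. Then Cauchy's estimates give (A1) and (A2).

Now let $f_\theta$ be proportional to $\exp(\eta(\theta)^TT)$, where $\eta$ is analytic near the compact set $\Theta$ and takes values in the interior of the natural parameter space. For any $\epsilon>0$ and a small enough polydisc, the bound $2\exp(\epsilon\|T\|)$ works. It lies in $L_4$ if $\epsilon$ is small. This covers normal, lognormal, gamma and beta inputs, and independent combinations of them.

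**Finite normal mixtures.** Fix the dimension and the number of components. Let the means and the positive definite covariance matrices range over compact sets, where components may coincide.

If the weights are bounded away from zero, the label and the observation together form an exponential family, and $m_{obs}$ deletes the label. If instead the covariance matrix is common and known, the weights may be arbitrary, since the bound $Ce^{C\|x\|}$ works above. In both cases Theorem 3 b) gives the uniform Hellinger rate $n^{-1/2}$ for maximum likelihood.

With arbitrary weights and unknown covariances, (A1) still holds. Theorem 3 a) then replaces the usual $\log n$ by $\log\log n$.

**Every rational exponent in $(0,1]$ occurs.** Let $X\sim N((\theta,0),I_2)$ with $\theta\in[0,1]$. Since $\mathbf E_\theta e^{ilX^{(1)}}=e^{-l^2/2}e^{il\theta}$, for each $j\in\mathbb N$ there is a real trigonometric polynomial $h_j$ with $\mathbf E_\theta h_j(X^{(1)})=\sin^j\theta$. Using $X^{(2)}$ for randomization, we obtain a binary output with success probability $1/2+\sin^j\theta/(2\|h_j\|_\infty)$. Observe the output with $j=v$ and predict the one with $j=u\le v$. Then (6) gives $\kappa=u/v$.

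**Analyticity cannot be omitted.** Let $X^{(1)}$ have the Laplace density $\frac12e^{-|x-\theta|}$ with $\theta\in[0,1]$, and let $X^{(2)}$ be independent and uniform. For smooth compactly supported $\chi$ we have $\mathbf E_\theta(\chi-\chi'')(X^{(1)})=\chi(\theta)$.

For $i\in\mathbb N$ and $j\le N_i=\lceil2^{i/8}\rceil$, choose rescaled copies $\chi_{ij}$ of a smooth bump of height one, with pairwise disjoint supports in $[0,1]$ of length $1/(2i^2N_i)$. Set $\delta_i=c\sqrt{i2^{-i}}$. For small $c$,
$$
y\mapsto1+\sum_{i,j}\delta_i\,(\chi_{ij}-\chi_{ij}'')(x^{(1)})\cos(2\pi jy)
$$
is a density on $[0,1]$. Let $m=m_{obs}$ apply its quantile function to $x^{(2)}$.

The possible output densities include all $1+\delta_i\cos(2\pi jy)$. For $2^{i-1}<n\le2^i$, Fano's inequality applied to these $N_i$ densities gives a lower bound of order $\sqrt{(\log n)/n}$. The Yatracos estimate on a $1/n$-net attains this order. So for this fixed simulation model the minimax rate is not a power of $n$.

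## 6 Proofs

### 6.1 Auxiliary results

Let $\nu$ be the distribution of $m_{obs}(\bar X_1)$. For $e\in L_1(\lambda)$, let $\Pi e$ be the $\nu$-density of the image of $e\,d\lambda$ under $m_{obs}$. Then $\Pi:L_1(\lambda)\to L_1(\nu)$ is a positive linear contraction with $\Pi\bar f=1$ and $\Pi f_\theta=p_\theta$.

By (4), the series for $p_\theta(z)$ converges uniformly on $\Theta_l$ for $\nu$-almost every $z$. Comparing the series on countable dense subsets of the overlaps gives a version of $p_\theta$ which is continuous in $\theta$. The same holds for $f_\theta$. Truncating the $l$-th series after degree $D$ gives a polynomial $p^D_{l,\theta}(z)$ in $\theta$ with
$$
|p_\theta-p^D_{l,\theta}|\le M\cdot2^{-D}\qquad(\theta\in\Theta_l) \tag{7}
$$
outside a fixed null set.

We call sets and functions *definable* if they are globally subanalytic. We need the following standard facts (van den Dries and Miller, 1996).

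**(S1)** Semialgebraic sets are definable. So is the restriction to a compact cube of a function analytic near that cube. Definability is preserved by Boolean operations, products and projections, hence by closures and suprema.

**(S2)** Closures and definable images do not increase dimension. A definable set which projects into a set of dimension $i$, with fibres of dimension at most $j$, has dimension at most $i+j$. A definable subset of $\mathbb R^N$ has dimension less than $N$ if and only if its interior is empty, and it is then a Lebesgue null set.

**(S3)** For a definable $\omega:(0,1)\to(0,\infty)$ there is a rational $\kappa$ such that $\omega(\epsilon)/\epsilon^\kappa$ has a finite positive limit as $\epsilon\to0$.

**(S4)** Any two points of a compact connected semialgebraic set are joined within it by a path of finite length.

We also use the bound of Warren (1968) in the form given by Goldberg and Jerrum (1995).

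**(W)** If $S\ge k$, then $S$ real polynomials of degree at most $D\ge1$ in $k$ variables realize at most $(8eDS/k)^k$ sign vectors in $\{-1,0,1\}^S$.

**Lemma 1.** *Let $E$ be a real Banach space, and let $\mathcal L$ be a set of continuous linear functionals which separates the points of $E$. Let $\Phi(\xi)=\sum_\beta v_\beta\xi^\beta$ be a series in finitely many real variables, with $v_\beta\in E$ and $\sum_\beta r^{|\beta|}\|v_\beta\|<\infty$ for some $r>0$. Then there are $\ell_1,\dots,\ell_N\in\mathcal L$, a radius $\rho\in(0,r]$ and $E$-valued series $u_j(\xi)=\sum_\beta u_{j,\beta}\xi^\beta$ with $\sum_\beta\rho^{|\beta|}\|u_{j,\beta}\|<\infty$ such that*
$$
\Phi(\xi)=\sum_{j=1}^N\ell_j(\Phi(\xi))\cdot u_j(\xi)\qquad(\|\xi\|_\infty\le\rho). \tag{8}
$$

**Proof.** The ring of real convergent power series is local and Noetherian. Let $I$ be the ideal generated by all $\ell\circ\Phi$ with $\ell\in\mathcal L$. It is generated by finitely many of these series, say $w_j=\ell_j\circ\Phi$ for $j=1,\dots,N$.

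Let $\mathcal H_t$ be the Hilbert space of scalar power series with $\|h\|_t^2=\sum_\beta h_\beta^2t^{2|\beta|}<\infty$. By Krull's intersection theorem, $I=\bigcap_i(I+\mathfrak m^i)$, where $\mathfrak m$ is the maximal ideal. Membership in $I+\mathfrak m^i$ is a linear condition on finitely many coefficients. Hence $V=I\cap\mathcal H_r$ is closed in $\mathcal H_r$.

The sets
$$
V_i=\Big\{h\in V:\ h=\sum_jw_jh_j\ \text{ for some }h_j\text{ with }\sum_j\|h_j\|_{r/i}^2\le i^2\Big\}\qquad(i\in\mathbb N)
$$
are convex and symmetric, and their union is $V$. They are also closed. Indeed, given a convergent sequence in $V_i$, pass to a subsequence along which all coefficients of the $h_j$ converge. The equation persists coefficientwise, and the bound persists by Fatou's lemma. By Baire's theorem, some $V_i$ therefore contains a ball of $V$ around zero.

For $h\in V$, let $(T_1h,\dots,T_Nh)$ be the solution of $h=\sum_jw_jh_j$ with minimal norm in $\mathcal H_{r/i}^N$. It is the unique solution orthogonal to the closed space of solutions of the homogeneous equation. So the operators $T_j$ are linear, and by the choice of $i$ they are bounded. Extend them by zero on the orthogonal complement of $V$, and set
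$$
u_j=\sum_\beta v_\beta\cdot T_j(\xi^\beta),\qquad\rho=r/(2i).
$$
By the Cauchy–Schwarz inequality, the coefficients of $T_j(\xi^\beta)$ satisfy
$$
\sum_{\beta'}|(T_j\xi^\beta)_{\beta'}|\,\rho^{|\beta'|}\le C\,\|T_j\xi^\beta\|_{r/i}\le C\,r^{|\beta|}.
$$
This gives the required convergence of $u_j$. For $\ell\in\mathcal L$ we have $\ell\circ\Phi\in V$ and $\ell\circ u_j=T_j(\ell\circ\Phi)$. Thus $\ell$ takes the same value on both sides of (8). Since $\mathcal L$ separates points, (8) follows. $\Box$

**Lemma 2.** *Assume (A1). For every distribution of $Z$ and every $\theta\in\Theta$,*
$$
\mathbf E\|a(\hat\theta_n)-a(\theta)\|\le C\cdot n^{-1/2}+2\cdot\|\mathbf E\hat a-a(\theta)\|,
$$
*where $C$ depends only on the input model.*

**Proof.** By (5) and the triangle inequality,
$$
\|a(\hat\theta_n)-a(\theta)\|\le2\sup_{\theta'\in\Theta}\|\hat a_{sim}(\theta')-a(\theta')\|+2\|\hat a-a(\theta)\|.
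$$
On $\Theta_l$, expand each component of $\hat a_{sim}-a$ in powers of $(\theta'-\theta_l)/r_l$. By (4), every coefficient is a centered mean of $n$ independent random variables bounded by $M$. The expected supremum is therefore at most
$$
B\cdot\sum_\beta2^{-|\beta|}\cdot M\sqrt{J/n}=B\,2^kM\sqrt{J/n}.
$$
Finally, $\mathbf E\|\hat a-\mathbf E\hat a\|\le\sqrt{J/n}$. $\Box$

### 6.2 Proof of Theorem 1

By compactness it suffices to prove both inequalities in a neighborhood of a given pair $(\theta_0,\theta_0')\in\Theta^2$. Set $\xi=(\theta-\theta_0,\theta'-\theta_0')\in\mathbb R^{2k}$. By (A1), $p_\theta-p_{\theta'}$ is given by an $L_1(\nu)$-valued power series $\Phi(\xi)$. Let $\mathcal L$ consist of the functionals $v\mapsto\int_Av\,d\nu$ for Borel sets $A$.

*Proof of (2).* Apply Lemma 1 with $E=L_1(\nu)$ and write $w(\xi)=(\ell_j(\Phi(\xi)))_j$. On the cube $Q=\{\|\xi\|_\infty\le\rho/2\}$ we have
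$$
\|\Phi(\xi)\|_1\le C\|w(\xi)\|. \tag{9}
$$
Let $S$ be the closure of $\{(\xi,w(\xi)/\|w(\xi)\|):\xi\in Q,\ w(\xi)\ne0\}$. By (S1) and (S2), $S$ is compact, definable and of dimension at most $2k$.

For $(\xi,v)\in S$ set $\sigma_{\xi,v}=\sum_jv_ju_j(\xi)$. If $v=w(\xi)/\|w(\xi)\|$, then $\sigma_{\xi,v}=\Phi(\xi)/\|w(\xi)\|$, and so $(\ell_j(\sigma_{\xi,v}))_j=v$. By continuity this identity holds on all of $S$. In particular $\sigma_{\xi,v}\ne0$ on $S$.

The function
$$
F(\xi,v,t)=\int K(z-t)\,\sigma_{\xi,v}(z)\,\nu(dz)
$$
is jointly analytic, since the entire extension of $K$ satisfies $|K(z-t)|\le\exp(\|\operatorname{Im}t\|^2/2)$. The Fourier transform of $K$ has no zeros. Hence, for each $(\xi,v)\in S$, the function $F(\xi,v,\cdot)$ does not vanish identically, and its zero set has empty interior.

For $T\in\mathbb N$, it follows from (S2) that the definable set
$$
\{(\xi,v,t_1,\dots,t_J)\in S\times[-T,T]^{sJ}:\ F(\xi,v,t_j)=0\text{ for all }j\}
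$$
has dimension at most $2k+J(s-1)=sJ-1$. Its projection onto $(t_1,\dots,t_J)$ is a null set.

Choose the points outside the union of these null sets over $T$. Then $\|(F(\xi,v,t_j))_j\|$ is continuous and positive on the compact set $S$, so it is bounded below by some $c>0$. For $\xi\in Q$ this gives
$$
\|a(\theta)-a(\theta')\|\ge c\,\|w(\xi)\|.
$$
Together with (9), this proves (2).

*Proof of (3).* If $p_{\theta_0}\ne p_{\theta_0'}$, the $L_1$ distance is bounded away from zero near the given pair, and (3) is trivial there. So let $p_{\theta_0}=p_{\theta_0'}=p_0$. By (A2), all $p_\theta$ are positive $\nu$-almost everywhere. Let $E$ be the Banach space with norm $\|v\|_E=\|v/p_0\|_{L_4(p_0d\nu)}$.

We have
$$
\frac{\Pi e}{p_0}(z)=\mathbf E_{\theta_0}\Big\{\frac{e}{f_{\theta_0}}(X)\ \Big|\ m_{obs}(X)=z\Big\},
$$
and likewise with $\theta_0'$ in place of $\theta_0$. By Jensen's inequality and (A2), the series $\Phi$ therefore converges absolutely in $E$. Jensen's inequality for $x\mapsto x^{-2}$ also gives
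$$
\int p_0^3/p_{\theta'}^2\,d\nu\le\int f_{\theta_0'}^3/f_{\theta'}^2\,d\lambda\le C
$$
for $\theta'$ near $\theta_0'$. Hence the Cauchy–Schwarz inequality yields
$$
\int v^2/p_{\theta'}\,d\nu\le C\,\|v\|_E^2\qquad(v\in E). \tag{10}
$$
Lemma 1, now applied in this space $E$, gives
$$
p_\theta-p_{\theta'}=\sum_{j=1}^Nw_j(\xi)\,u_j(\xi),\qquad|w_j(\xi)|\le\|p_\theta-p_{\theta'}\|_1, \tag{11}
$$
where the $u_j$ are absolutely convergent $E$-valued series. Since $H(p_\theta,p_{\theta'})^2\le\int(p_\theta-p_{\theta'})^2/p_{\theta'}\,d\nu$, (10) and (11) imply (3). $\Box$

### 6.3 Proof of Theorem 2

*The exponent.* Apply Theorem 1 to $m$, with its own evaluation points. This gives $b:\Theta\to\mathbb R^J$ with $\|b(\theta)-b(\theta')\|\asymp\|g_\theta-g_{\theta'}\|_1$. On each $\Theta_l$, both $a$ and $b$ are restrictions of functions analytic near a closed cube. They are therefore definable and Lipschitz continuous on $\Theta$. By (S1),
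$$
\omega(\epsilon)=\max\{\|b(\theta)-b(\theta')\|:\ \|a(\theta)-a(\theta')\|\le\epsilon\}
$$
is definable. It is also bounded and nondecreasing.

Choose two parameters with different values of $b$ and join them by a path as in (S4). For $\epsilon\le1$, cut the path into at most $C/\epsilon$ pieces, on each of which $a$ changes by at most $\epsilon$. The triangle inequality gives $\omega(\epsilon)\ge c\epsilon$. By (S3) there is thus a rational $\kappa\in[0,1]$ with
$$
\omega(\epsilon)\ge c\,\epsilon^\kappa\quad(0<\epsilon\le1),\qquad\omega(\epsilon)\le C\,\epsilon^\kappa\quad(\epsilon>0). \tag{12}
$$
Together with (2), this proves (6). By compactness, $\omega(\epsilon)\to\omega(0)$ as $\epsilon\to0$. Hence $\kappa>0$ if and only if $\omega(0)=0$, which is the stated criterion.

*Upper bound.* The case $\kappa=0$ is trivial. Since $|K(z)-K(z')|\le\min\{1,\|z-z'\|\}$, condition (1) implies
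$$
\|\mathbf E\hat a-a(\theta)\|_\infty\le\alpha_n. \tag{13}
$$
By (12), Jensen's inequality and Lemma 2,
$$
\mathbf E\|g_{\hat\theta_n}-g_\theta\|_1\le C\big(\mathbf E\|a(\hat\theta_n)-a(\theta)\|\big)^\kappa\le C\,(n^{-1/2}+\alpha_n)^\kappa .
$$

*Lower bound.* Let $\epsilon=c_0\max\{n^{-1/2},\alpha_n\}$ with a small constant $c_0$. Choose $\theta,\theta'$ which attain $\omega(\epsilon)$. Then $\Delta=\|g_\theta-g_{\theta'}\|_1\ge c\epsilon^\kappa$.

If $\alpha_n\le n^{-1/2}$, consider the perfect model under both parameters. By (2) and (3), $H(p_\theta,p_{\theta'})\le1/(2\sqrt n)$. The two distributions of the sample then have Hellinger distance at most $1/2$, and Le Cam's two-point inequality gives $R_n(\alpha_n)\ge\Delta/4$.

If $\alpha_n>n^{-1/2}$, then (2) gives $\|p_\theta-p_{\theta'}\|_1\le\alpha_n$. By maximal coupling there is a pair $(X,Z)$ with $X\sim f_\theta$, $Z\sim p_{\theta'}$ and $\mathbf P\{Z\ne m_{obs}(X)\}\le\alpha_n$. This pair satisfies (1), and it produces the same distribution of the data as the perfect model with parameter $\theta'$. Hence $R_n(\alpha_n)\ge\Delta/2$. $\Box$

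### 6.4 Proof of Corollaries 1 and 2

In Corollary 1 we have $\|\mathbf E\hat a-a(\theta)\|\le\sqrt J\,\|g-g_\theta\|_1$ for every $\theta$. The assertion follows from Lemma 2, (2) and the triangle inequality.

In Corollary 2, the coverage follows from (13) and Hoeffding's inequality for the $J$ components of $\hat a$. Any $\theta,\theta'\in\mathcal C_n$ satisfy $\|a(\theta)-a(\theta')\|\le2\sqrt J\epsilon_n$, so (12) bounds the diameter. $\Box$

### 6.5 Proof of Theorem 3

Let $\theta^*$ be the true parameter and $p^*=p_{\theta^*}$. With $0/0=0$, set
$$
\Psi(v)=\int\frac{v^2}{p^*+|v|}\,d\nu .
$$
This functional is convex, even and monotone in $|v|$. It satisfies
$$
\Psi(v)\le\|v\|_1,\qquad\Psi(2v)\le4\Psi(v),\qquad\Psi(v+w)\le2\Psi(v)+2\Psi(w).
$$
Let $\mathcal V(\delta)=\{p_\theta-p^*:\Psi(p_\theta-p^*)\le\delta^2\}$, and note that $\mathcal V(\delta)=\mathcal V(2)$ for $\delta\ge2$. Let $\mathcal N(\epsilon,\delta)$ be the smallest number of brackets $[v_-,v_+]$ with $\Psi(v_+-v_-)\le\epsilon^2$ which cover $\mathcal V(\delta)$.

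*Reduction to an entropy bound.* Set $\bar p_\theta=(p_\theta+p^*)/2$. Let $\mathcal N_{[\,]}(\epsilon,\delta)$ be the $\epsilon$-bracketing number in $L_2(\nu)$ of $\{\sqrt{\bar p_\theta}:H(\bar p_\theta,p^*)\le\delta\}$. Theorem 7.4 in van de Geer (2000) states the following, with an absolute constant $C$. Suppose that
$$
\varphi(\delta)\ge\max\Big\{\delta,\int_0^\delta\sqrt{\log\mathcal N_{[\,]}(\epsilon,\delta)}\,d\epsilon\Big\},
$$
that $\varphi(\delta)/\delta^2$ is nonincreasing, and that $\sqrt n\,\delta_n^2\ge C\varphi(\delta_n)$. Then
$$
\mathbf P\{H(p_{\tilde\theta_n},p^*)>\delta\}\le C\exp(-n\delta^2/C^2)\qquad(\delta\ge\delta_n).
$$

We have $\Psi(p_\theta-p^*)\le16H(\bar p_\theta,p^*)^2$. Moreover, if $u\ge l\ge p^*/2$, then $(\sqrt u-\sqrt l)^2\le(u-l)^2/(p^*+u-l)$. Hence $\mathcal N_{[\,]}(\epsilon,\delta)\le\mathcal N(\epsilon,4\delta)$.

Suppose now that
$$
\log\mathcal N(\epsilon,\delta)\le V(\delta)\cdot\log(e\delta/\epsilon)\qquad(0<\epsilon\le\delta\le2) \tag{14}
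$$
for a nonincreasing function $V\ge1$, which we extend as a constant beyond $2$. Then we may take $\varphi(\delta)=C\delta\sqrt{V(\delta)}$. Integration of the tail bound gives
$$
\mathbf EH(p_{\tilde\theta_n},p^*)\le C\sqrt{V(n^{-1/2})/n}.
$$

*Proof of a).* Fix $l$, and set $D=\lceil\log_2(32M/\epsilon^2)\rceil$ and $\tau=\epsilon^2/32$. The functions $p^D_{l,\theta}-p^*$ lie in a linear space $W\subseteq L_1(\nu)$ of dimension $N$, where $1\le N\le(D+1)^k$. If $\theta\in\Theta_l$ and $p_\theta-p^*\in\mathcal V(\delta)$, then by (7) the function $p^D_{l,\theta}-p^*$ belongs to
$$
\mathcal B=\{v\in W:\Psi(v)\le3\delta^2\}.
$$

The set $\mathcal B$ is a compact symmetric convex body in $W$. Choose $w_1,\dots,w_N\in\mathcal B$ with maximal absolute determinant. By Cramer's rule, every element of $\mathcal B$ has coordinates in $[-1,1]$ with respect to this basis. The coordinates $\pi_j(\theta)$ of $p^D_{l,\theta}-p^*$ are polynomials of degree at most $D$.

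Let $L=\lceil48N\delta^2/\epsilon^2\rceil$. By (W), the polynomials $\pi_j-i/L$ with $j\le N$ and $|i|\le L$ realize at most $(CDNL)^k$ sign vectors. If two of the parameters under consideration have the same sign vector, then
$$
|p_\theta-p_{\theta'}|\le w:=L^{-1}\sum_j|w_j|+2\tau .
$$
By the properties of $\Psi$,
$$
\Psi(2w)\le8\,(3\delta^2N/L+2\tau)\le\epsilon^2 .
$$
So one bracket per sign vector suffices, and
$$
\mathcal N(\epsilon,\delta)\le B\cdot\big(CD(D+1)^{2k}\delta^2/\epsilon^2\big)^k .
$$
This is (14) with $V(\delta)=C\log\log(32/\delta)$, where $C$ depends only on $k$, $B$ and $M$.

*Proof of b).* Cover the compact set $\{(\theta,\theta'):p_\theta=p_{\theta'}\}$ by finitely many open cubes $\{\|\xi\|_\infty<\rho/2\}$ on which (10) and (11) hold. Outside their union, $\|p_\theta-p_{\theta'}\|_1\ge\delta_0$ for some $\delta_0>0$.

For $v\in\mathcal V(\delta)$, the Cauchy–Schwarz inequality gives $\|v\|_1\le\sqrt{3\Psi(v)}\le2\delta$. Let $\delta<\delta_0/2$. Then each $v\in\mathcal V(\delta)$ has the form (11) in one of the cubes, with $\theta'=\theta^*$ and $|w_j|\le2\delta$.

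On such a cube, the function $U=C\sum_{j,\beta}\rho^{|\beta|}|u_{j,\beta}|$ belongs to $E$, and pointwise
$$
|u_j(\xi)|\le U,\qquad|u_j(\xi)-u_j(\xi')|\le U\cdot\|\xi-\xi'\|_\infty .
$$
A grid of mesh $\eta$ for $(w/\delta,\xi)$ therefore gives at most $(C/\eta)^{N+2k}$ brackets of width $C\delta\eta U$. By (10), $\Psi(C\delta\eta U)\le C\delta^2\eta^2$.

Taking $\eta=c\epsilon/\delta$ proves (14) for $\delta<\delta_0/2$, with a constant $V$ which does not depend on $\theta^*$. For $\delta\ge\delta_0/2$ the bound from a) is of the same form. This proves the Hellinger bound. The last assertion follows from (12) and Jensen's inequality. $\Box$

### 6.6 Proof of Theorem 4

*Proof of a).* Set $D=\lceil\log_2(Mn)\rceil$. Let $\mathcal A$ be the class of all sets
$$
\{z:p^D_{l,\theta}(z)>p^D_{l',\theta'}(z)\}\qquad(l,l'\le B,\ \theta\in\Theta_l,\ \theta'\in\Theta_{l'}).
$$
By (W), $\mathcal A$ has at most $B^2(4eDS/k)^{2k}$ traces on any $S\ge2k$ points. Its VC dimension is therefore at most $C(k\log(2D)+\log B)$. For $n\ge n_0$ this is at most $Ck\log\log n$, with an absolute constant $C$.

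Let $P$ be the distribution of the data, $P_n$ the empirical distribution, and $P_\theta$ the distribution with density $p_\theta=g_\theta$. Write $\|\cdot\|_{\mathcal A}$ for the supremum of absolute values over $\mathcal A$. Let $\check\theta$ minimize $\|P_n-P_\theta\|_{\mathcal A}$, and set $\hat g=g_{\check\theta}$.

By (7), we have $|p_\theta-p_{\theta'}|\le2/n$ wherever the above set differs from $\{p_\theta>p_{\theta'}\}$. Hence, for every $\theta$,
$$
\begin{aligned}
\|g_{\check\theta}-g_\theta\|_1&\le2\|P_{\check\theta}-P_\theta\|_{\mathcal A}+4/n\le4\|P_n-P_\theta\|_{\mathcal A}+4/n\\
&\le4\|P_n-P\|_{\mathcal A}+2\|g-g_\theta\|_1+4/n .
\end{aligned}
$$
A class of VC dimension $V\ge1$ satisfies $\mathbf E\|P_n-P\|_{\mathcal A}\le C\sqrt{V/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). The triangle inequality completes the proof.

*Proof of b).* The simulation model will translate the covariance matrix into the values of a quadratic form over a finite field. Throughout, $d$ and $\Theta$ are fixed and $n\to\infty$.

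*Step 1: the parameters.* Choose an odd prime $q$ between $(\log n)^{1/8}$ and $2(\log n)^{1/8}$. Let $A$ range over the symmetric $(d-1)\times(d-1)$ matrices with entries in $\{0,\dots,q-1\}$. Their number $N=q^{d(d-1)/2}$ satisfies
$$
\log N\ge\frac{d^2}{32}\log\log n. \tag{15}
$$
Write $X=(X',X^{(d)})$. Under hypothesis $A$, let $X^{(d)}$ be standard normal and independent of
$$
X'\sim N(0,\Sigma_A),\qquad\Sigma_A=I_{d-1}+\frac{2\pi}{qR^2}\,A .
$$
For a sufficiently large constant $R=R(d,\Theta)$, all these parameters lie in $\Theta$.

*Step 2: functions which detect $A$.* Write $\operatorname{cas}=\cos+\sin$. Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. For $u\in\{0,\dots,q-1\}^{d-1}$ set
$$
b_u(x')=\chi\big(x'/(\log n)^{3/4}\big)\cdot e^{Ru^Tx'}\cdot\operatorname{cas}\big(Ru^Tx'-R^2\|u\|^2\big).
$$
Uniformly in $u$ and $x'$, this function and each fixed derivative are bounded by $\exp(O((\log n)^{7/8}))=n^{o(1)}$.

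Since $(1+i)^2/2=i$, we have
$$
\mathbf E_A\exp\big((1+i)Ru^TX'\big)=\exp\big(iR^2u^T\Sigma_Au\big).
$$
By the Cauchy–Schwarz inequality, the cutoff changes this expectation by at most $\exp(O((\log n)^{1/4})-c(\log n)^{3/2})$. Thus, uniformly in $A$ and $u$,
$$
\mathbf E_Ab_u(X')=v_A(u)+o(1),\qquad v_A(u)=\operatorname{cas}(2\pi u^TAu/q). \tag{16}
$$

If a symmetric integer matrix $G$ is nonzero modulo $q$, the average of $\exp(2\pi iu^TGu/q)$ over $u$ has modulus at most $q^{-1/2}$. This is the standard bound for quadratic Gauss sums. Moreover,
$$
(\operatorname{cas}x-\operatorname{cas}y)^2=2+\sin2x+\sin2y-2\cos(x-y)-2\sin(x+y).
$$
A sine term whose matrix is zero modulo $q$ vanishes identically. So for $A\ne A'$ the average of $(v_A-v_{A'})^2$ is at least $2-6q^{-1/2}$, which exceeds $1$ for large $n$. Since $|v_A|\le\sqrt2$, we obtain, with $L=q^{d-1}$,
$$
\frac1L\sum_u|v_A(u)-v_{A'}(u)|\ge\frac1{2\sqrt2}. \tag{17}
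$$

*Step 3: the simulation model.* Number the vectors $u$ by $j_u\in\{0,\dots,L-1\}$. Let $\phi$ be the standard normal density, and fix a nonzero smooth function $\psi$ with compact support in $(0,1)$. Set $\delta=c_0\sqrt{(\log N)/n}$ with a small absolute constant $c_0$, and define
$$
m_n(x)=x^{(d)}+\delta\sum_ub_u(x')\cdot\frac{\psi(Lx^{(d)}-j_u)}{L\,\phi(x^{(d)})}.
$$
The perturbation and each of its fixed derivatives are bounded by $\delta n^{o(1)}$, which tends to zero. This proves the last assertion of the theorem.

For fixed $x'$, the model is a diffeomorphism $t\mapsto t+\eta(t)$ of the real line, where $\eta$ is supported in $[0,1]$ and $\|\eta\|_{C^2}\le\delta n^{o(1)}$. By the transformation formula and Taylor's theorem, the image of $\phi$ equals $\phi$ outside $[0,1]$ and equals
$$
\phi-(\eta\phi)'+O(\|\eta\|_{C^2}^2)
$$
on $[0,1]$. We average over $X'$ and use (16) and $\delta^2n^{o(1)}=o(\delta)$. The output density under hypothesis $A$ is then
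$$
g_A(y)=\phi(y)-\delta\sum_uv_A(u)\,\psi'(Ly-j_u)+o(\delta)\cdot\mathbb 1_{[0,1]}(y),
$$
uniformly in $A$ and $y$.

*Step 4: conclusion.* The summands have disjoint supports. By (17), there are absolute constants $c$ and $C$ such that for large $n$
$$
\|g_A-g_{A'}\|_1\ge c\delta\quad(A\ne A'),\qquad
\int g_A\log\frac{g_A}{\phi}\le\int\frac{(g_A-\phi)^2}{\phi}\le C\delta^2 .
$$
Choose $c_0$ such that $Cn\delta^2\le(\log N)/4$. By Fano's inequality, every test between the $N$ hypotheses has average error probability at least $3/4-(\log2)/\log N\ge1/2$. Applying this to the test which selects the $g_A$ nearest to $\hat g$ gives
$$
\max_A\mathbf E_A\|\hat g-g_A\|_1\ge c\delta/4 .
$$
Together with (15), this yields the assertion. $\Box$
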